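\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\def\FF{{\mathbb F}}
\def\EE{{\mathbb E}}
\def\A{{\mathcal A}}
\def\B{{\mathcal B}}
\def\LL{{\mathcal L}}
\def\PP{{\mathcal P}}
\def\U{{\mathcal U}}
\def\re{\operatorname{Re}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}

\begin{document}
\title{On generic erasure correcting sets over arbitrary finite fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generic $(r,s)$--erasure correcting set is a fixed list of linear
combinations of $r$ parity checks with which the iterative decoder resolves
every correctable pattern of at most $s$ erasures, in every linear code of
redundancy $r$. Hollmann and Tolhuizen, and later Ahlswede and Aydinian,
bounded the minimum size of such a set for binary codes. We study the minimum
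size $F_q(r,s)$ over an arbitrary finite field when $s$ is close to $r$. While
$F_q(r,r)=q^{r-1}$, we prove that for fixed $q$, fixed $t\geq2$ and
$r\to\infty$ one has $F_q(r,r-t)=(1+o(1))q^{r-1}/(q-1)$. Nonsingular quadrics
attain this value. It is smaller by a factor $q$ than what is needed for
decoding in one round, or for a uniformly random choice of the checks. The
lower bound comes from a density theorem: for fixed $q,t,\varepsilon$ and large
$r$, every subset of $\FF_q^r$ of density at least $1-1/q+\varepsilon$ contains
parallel $t$--dimensional planes that lie in no common hyperplane. The constant
$1-1/q$ is best possible for $t\geq2$. We also determine $F_q(r,r-1)$ within a
factor $\log_2q+4$, for all $q$ and all $r\geq2$.
\end{abstract}
\begin{IEEEkeywords}
Iterative decoding, generic erasure correcting set, quadric, blocking set,
Gowers norm
\end{IEEEkeywords}

\section{Introduction}

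On an erasure channel, the iterative decoder of a linear code looks for a parity
check that involves exactly one erased symbol, solves for that symbol, and
repeats. It fails when the remaining erasures form a {\it stopping set}, that
is, when no available check involves exactly one of them \cite{DPTRU}. This can
happen even if the erasure pattern is {\it correctable}, meaning that the
corresponding columns of a parity check matrix are linearly independent. Such
failures are removed by adding redundant checks, and one wants to know how many
are needed \cite{SV}.

Hollmann and Tolhuizen \cite{HT2}, \cite{HT} asked for one rule that serves all
codes of a given redundancy. We state their definition over an arbitrary finite
field. A set $\A\subset\FF_q^r$ is a {\it generic $(r,s)$--set} if, for every
matrix $H$ over $\FF_q$ with $r$ independent rows, the checks $aH$, $a\in\A$,
allow the iterative decoder to resolve all correctable patterns of at most $s$
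erasures in the code with parity check matrix $H$. We write $F_q(r,s)$ for the
minimum size of such a set.

We use the following notation. Throughout, $q$ is a power of a prime $p$,
$V=\FF_q^r$ and $t=r-s$. A coset of a $t$--dimensional subspace of $V$ is a
{\it $t$--plane}, and cosets of the same subspace are {\it parallel}. The
{\it density} of $B\subset V$ is $|B|/q^r$, and $1_B$ is its indicator function.
The {\it cone} of $\A$ is $\hat\A=\{ca:c\in\FF_q,\ a\in\A\}$. The symbol $\EE$
denotes a uniform average, and logarithms are to base 2.

For binary codes the following is known.

\begin{theo}\label{known}
(i) \cite{HT2} $F_2(r,r)=2^{r-1}$, and for $2\leq s\leq r$
$$F_2(r,s)\leq\sum_{i=0}^{s-1}\binom{r-1}{i}.$$
(ii) \cite{AA} For $2\leq s<r$
$$2^{s-1}+r-s\leq F_2(r,s)<\frac{rs-\log s!}{-\log(1-s2^{-s})}.$$
\end{theo}

Hollmann and Tolhuizen singled out the case of $s$ close to $r$ for further
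study, and conjectured that $F_2(r,r-1)=2^{r-1}-1$. In other words, giving up
one erasure should save just one check. They also remarked that most of their
results carry over to larger fields. The arguments of \cite{HT2} and \cite{AA}
do give $q^{s-1}\leq F_q(r,s)\leq q^{r-1}$, which leaves a factor $q^t$
undecided.

We show that over larger fields there is a substantial saving, and we determine
it asymptotically for every fixed $t\geq2$.

\begin{theo}\label{main}
Let the prime power $q$ and the integer $t\geq2$ be fixed. Then, as
$r\to\infty$,
\begin{equation}\label{eqmain}
F_q(r,r-t)=(1+o(1))\,\frac{q^{r-1}}{q-1}.
\end{equation}
The points of a nonsingular quadric form a generic $(r,r-t)$--set of this size.
\end{theo}

Count the words of the dual code up to scalars. Correcting $r$ erasures then
takes a fraction $1-1/q$ of them, asymptotically. Correcting $r-2$ erasures
takes a fraction $1/q$, and no further fixed decrease in the number of erasures
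lowers it. For $q=2$ the two fractions coincide, so the drop cannot be seen in
the binary case. For large $q$ most of the drop occurs already at $t=1$, but not
all of it.

\begin{theo}\label{one}
For every $q$ and every $r\geq2$
\begin{equation}\label{eqone}
q^{r-2}\leq F_q(r,r-1)\leq(\log q+4)\,q^{r-2}.
\end{equation}
Moreover, for fixed $q$ and $r\to\infty$,
\begin{equation}\label{eqtwo}
F_q(r,r-1)\geq\Bigl(\max\Bigl\{1,2-\frac{10}{q}\Bigr\}-o(1)\Bigr)
\frac{q^{r-1}}{q-1}.
\end{equation}
\end{theo}

Most of the work goes into the lower bound in (\ref{eqmain}). It follows from a
statement about arbitrary dense sets.

\begin{theo}\label{span}
For every $q$, $t\geq1$ and $\varepsilon>0$ there is $r_0$ such that the
following holds for $r\geq r_0$. Every $B\subset\FF_q^r$ of density at least
$1-1/q+\varepsilon$ contains a family of parallel $t$--planes whose union lies
in no affine hyperplane.
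\end{theo}

For $t\geq2$ the complement of a quadric shows that $1-1/q$ cannot be replaced
by a smaller constant. Our proof gives no explicit value of $r_0$, and hence no
rate of convergence in (\ref{eqmain}).

Section II gives a geometric description of generic sets. In Section III we
compare them with blocking sets and with random sets, and we quote the results
of Tao and Ziegler on which the lower bound depends. Section IV contains the
constructions. In Section V we prove Theorem \ref{span}, and in Section VI we
derive the lower bounds for $F_q(r,s)$.

\section{Properties of generic $(r,s)$--sets over $\FF_q$}

The following is the $q$--ary form of \cite[Proposition 3]{AA}, which in turn
builds on a criterion from \cite{HT2}. In one {\it round} of decoding we solve
simultaneously all checks that involve exactly one erased symbol.

\begin{prop}\label{char}
A set $\A\subset V$ is a generic $(r,s)$--set if and only if every
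$(r-s)$--dimensional subspace $U$ lies in a hyperplane that contains all cosets
of $U$ disjoint from $\hat\A$. In this case two rounds resolve every correctable
pattern of at most $s$ erasures.
\end{prop}
\begin{IEEEproof}
Suppose that the condition fails for $U$. Then $V/U$ has a basis
$x_1+U,\ldots,x_s+U$ of cosets disjoint from $\hat\A$. Let $M$ be the
$r\times s$ matrix with $UM=0$ and $x_iM=e_i$, the $i$th unit vector. If $aM=ce_i$
with $c\neq0$, then $c^{-1}a\in x_i+U$. Hence no $aM$ with $a\in\A$ has weight
one. For $H=(M\,|\,I_r)$ the first $s$ positions are therefore a correctable
stopping set.

Conversely, assume the condition. Take $s'\leq s$ independent columns of a
parity check matrix, and extend them to an $r\times s$ matrix $M$ of rank $s$.
The condition for $U=\{x:xM=0\}$ says that $\hat\A M$ contains the complement of
a hyperplane through the origin of $\FF_q^s$. This property survives the
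deletion of the $s-s'$ added coordinates. So there is a linear form
$\varphi\neq0$ on $\FF_q^{s'}$ such that every vector with $\varphi\neq0$ is, up
to a scalar, the restriction of an available check to the erased positions. The
positions $i$ with $\varphi(e_i)\neq0$ are recovered in the first round, and
there is at least one such $i$. Every other position $j$ is recovered in the
second round from $e_i+e_j$.
\end{IEEEproof}

\begin{coro}\label{triv}
For $1\leq s\leq r$ we have $q^{s-1}\leq F_q(r,s)\leq q^{r-1}$.
\end{coro}
\begin{IEEEproof}
The nonzero vectors of $\hat\A$ meet at least $(q-1)q^{s-1}$ cosets of $U$, which
gives the lower bound. The vectors with first coordinate $1$ form a generic
$(r,r)$--set, and hence a generic $(r,s)$--set.
\end{IEEEproof}

\section{Relation to other problems}

{\it Blocking sets}: Let $G_q(r,s)$ be the minimum size of a generic
$(r,s)$--set for which one round always suffices. Any nonzero coset of $U$ can
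play the role of $x_1+U$ in the proof of Proposition \ref{char}. So the
requirement is that $\hat\A$ meet every $t$--plane, that is, that it be an affine
blocking set; see \cite{BDGP} for the link with strong blocking sets and minimal
codes. For $q=2$ these are the $(r,s)$--sets of \cite{HT}, which were identified
in \cite{AA} with $s$--wise intersecting codes.

Furstenberg and Katznelson \cite{FK} proved that for fixed $q$ and $t$, a subset
of $\FF_q^r$ containing no $t$--plane has density $o(1)$. Hence
$G_q(r,r-t)=(1-o(1))q^r/(q-1)$, and Theorem \ref{main} tells us how much
iteration gains.

\begin{coro}
For fixed $q$ and fixed $t\geq2$
$$\lim_{r\to\infty}\frac{G_q(r,r-t)}{F_q(r,r-t)}=q.$$
\end{coro}

{\it Random sets}: Choose each projective point of $V$ independently with a
fixed probability $\rho<1$, and fix a $t$--dimensional subspace $U$. The
projective points of $V/U$ are missed independently, each with probability
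$\kappa=(1-\rho)^{q^t}$. By Proposition \ref{char}, the chosen set is generic
with probability at most $q^s(1-\kappa)^{q^{s-1}}$. For fixed $q$ and $t$ this
tends to zero. Thus a uniformly random choice, too, needs almost the whole dual
code.

\subsection{Some known results about polynomials}

Let $W$ be a finite vector space over $\FF_p$, and put $e(z)=e^{2\pi iz}$. For
$F:W\to{\mathbb C}$ let $\Delta_hF(w)=F(w+h)\overline{F(w)}$. The Gowers norms
are defined by
$$\|F\|_{U^k}^{2^k}=\EE_{w,h_1,\ldots,h_k}\,\Delta_{h_1}\cdots\Delta_{h_k}F(w).$$
They are nondecreasing in $k$, and $\|F\|_{U^1}=|\EE F|$.

By a {\it polynomial of degree at most $d$} we mean a map
$g:W\to{\mathbb R}/{\mathbb Z}$ with $g(0)=0$ all of whose $(d+1)$--fold additive
differences vanish. These are the nonclassical polynomials of \cite{TZ},
normalized at the origin. Multiplication by $e(g)$ does not change the $U^{d+1}$
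norm.

\begin{theo}[Tao--Ziegler \cite{TZ}]\label{TZ}
Given $p$, $d\geq1$ and $\delta>0$, there are $c>0$ and $C$ such that the
following hold for every $W$.\\
(i) If $\deg g\leq d$, then $\deg(pg)\leq d-1$. In particular $p^dg=0$.\\
(ii) If $|F|\leq1$ and $\|F\|_{U^{d+1}}\geq\delta$, then
$|\EE\,F\,e(-g)|\geq c$ for some polynomial $g$ of degree at most $d$.\\
(iii) If $\deg g\leq d$ and $\|e(g)\|_{U^d}\geq\delta$, then $g$ is a function of
at most $C$ polynomials of degree at most $d-1$.
\end{theo}

Part (ii) is the inverse theorem for the Gowers norms. Part (iii) has
predecessors in \cite{GT} and \cite{KL}.

We also use a standard consequence of $k$ applications of the Cauchy--Schwarz
inequality. Let $H_1,\ldots,H_k$ be subgroups of $W$, and let $b_i$ be a function
with $|b_i|\leq1$ that is constant on the cosets of $H_i$. Then
\begin{equation}\label{CS}
|\EE\,Fb_1\cdots b_k|^{2^k}\leq
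\EE_{w\in W,\,h_i\in H_i}\Delta_{h_1}\cdots\Delta_{h_k}F(w).
\end{equation}

\section{Upper bounds derived from quadrics}

For a quadratic form $Q$ let $\beta(x,u)=Q(x+u)-Q(x)-Q(u)$. The form is
{\it nonsingular} if there is no $u\neq0$ with $Q(u)=0$ and $\beta(\cdot,u)=0$.
A nonsingular form in two variables takes every value of $\FF_q$. A nonsingular
form in $r$ variables has $(q^{r-1}-1)/(q-1)$ projective zeros if $r$ is odd. If
$r$ is even it has $(q^{r-1}-1)/(q-1)\pm q^{r/2-1}$ of them, and both signs occur
\cite{Hi}.

\begin{theo}\label{quadric}
For $r\geq3$ the projective zeros of a nonsingular quadratic form on $\FF_q^r$
form a generic $(r,r-2)$--set. Hence for $2\leq t<r$
$$F_q(r,r-t)\leq\frac{q^{r-1}-1}{q-1}.$$
\end{theo}
\begin{IEEEproof}
We verify the condition of Proposition \ref{char}. Let $\dim U=2$.

Suppose first that some $u\in U\setminus\{0\}$ has $Q(u)=0$ and $\beta(U,u)=0$.
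Then $\beta(\cdot,u)$ is a nonzero linear form vanishing on $U$. If
$\beta(x,u)\neq0$, then $Q(x+\lambda u)=Q(x)+\lambda\beta(x,u)$ vanishes for some
$\lambda\in\FF_q$. So all cosets missing the cone lie in the kernel of this form.

Otherwise $Q$ is nonsingular on $U$. Then $\beta$ is nondegenerate on $U$. For
odd $q$ this is clear. For even $q$ the alternative is $\beta(U,U)=0$; but then
$Q$ is the square of a linear form on $U$, and it has a nonzero root there.
Consequently every coset of $U$ contains a vector $x$ with $\beta(x,U)=0$. Since
$Q(x+u)=Q(x)+Q(u)$ for $u\in U$, and $Q(U)=\FF_q$, every coset meets the cone.
\end{IEEEproof}

A line can miss a quadric, so for $t=1$ we use several level sets of $Q$. They
are selected by a covering argument of the kind used in \cite[Section V]{AA}.

\begin{IEEEproof}[Proof of (\ref{eqone})]
The lower bound is in Corollary \ref{triv}. For the upper bound, consider the
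value sets of the polynomials of degree one or two in $\FF_q[\lambda]$. Each has
at least $q/2$ elements. For odd $q$, those other than $\FF_q$ have the form
$c+a\{z^2:z\in\FF_q\}$. For even $q$ they are cosets of additive subgroups of
index two. In both cases there are at most $2q$ of them. A given one is missed by
$k$ random elements with probability at most $2^{-k}$. So some set $S$ with
$|S|\leq\log q+2$ meets all the value sets, and so does every translate of $S$.

Let $Q$ be a nonsingular form on $\FF_q^{r-1}$. After translating $S$ we may
assume that at most $|S|q^{r-2}$ vectors $v$ have $Q(v)\in S$. Let $\A$ consist
of the vectors $(1,v)$ with $Q(v)\in S$, together with one representative of each
projective point with first coordinate zero. Then $|\A|\leq(|S|+2)q^{r-2}$.

Let $U$ be spanned by $(u_0,u)$. If $u_0\neq0$, every coset of $U$ meets
$\hat\A$. If $u_0=0$ and the coset of $(x_0,x)$ misses $\hat\A$, then $x_0\neq0$
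and the polynomial $x_0^{-2}Q(x+\lambda u)$ takes no value in $S$. It is
therefore constant, so $Q(u)=0$ and $\beta(x,u)=0$. As $Q$ is nonsingular, the
last equation defines a hyperplane containing $U$.
\end{IEEEproof}

{\it Remark 1}: For even $q$ one can take for $S$ a basis of $\FF_q$ over $\FF_2$
together with $0$.

\section{Parallel planes in dense sets}

In this section we prove Theorem \ref{span}. We first replace $B$ by a set
defined by boundedly many polynomials. We then consider only those $t$--planes on
which all these polynomials are functions of a single monomial in the coordinates
of the plane. Such a plane has $q^t$ points, but they fall into at most $q$
classes that the polynomials can distinguish. A union bound over $q$ classes
produces the constant $1/q$. The main point is that these special planes cannot
be confined to a hyperplane for all monomials at once.

The passage from $B$ to its polynomial model follows the usual regularity method
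of higher order Fourier analysis, as in \cite{GT} and \cite{BFHHL}. Polynomials
were decomposed according to the action of scalars, over prime fields, in
\cite{HHL}. Limits along an ultrafilter are used as in \cite{TZ}.

\subsection{Notation and regular polynomials}

Put $T=\FF_q^t$. For $\lambda\in T$ and $u=(u_1,\ldots,u_t)\in V^t$ write
$$\lambda\cdot u=\sum_i\lambda_iu_i,\qquad
\lambda u=(\lambda_1u_1,\ldots,\lambda_tu_t).$$
Suppose that Theorem \ref{span} is false for some $q,t,\varepsilon$. Then there
are counterexamples $B\subset V$ for infinitely many $r$. For each linearly
independent $u\in V^t$ there is a nonconstant affine function
$\gamma_u:V\to\FF_q$ that vanishes at $x$ whenever $x+\lambda\cdot u\in B$ for all
$\lambda$. For dependent $u$ choose any nonconstant affine $\gamma_u$. Put
$$\psi_u(x)=e\bigl({\rm Tr}(\gamma_u(x))/p\bigr),$$
where ${\rm Tr}$ is the trace to $\FF_p$. Thus $\psi_u$ is a nontrivial additive
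character multiplied by a $p$th root of unity. For independent $u$ and all $x$,
\begin{equation}\label{zero}
(1-\re\psi_u(x))\prod_{\lambda\in T}1_B(x+\lambda\cdot u)=0.
\end{equation}
Nothing is assumed about the dependence of $\psi_u$ on $u$.

Fix a nonprincipal ultrafilter on these values of $r$. Until the end of the
section, sets, functions and polynomials are sequences indexed by $r$. A
statement about them is regarded as true if it holds for a set of indices in the
ultrafilter. Densities, norms and averages over all variables mean their limits
along the ultrafilter. An average over only some of the variables is taken for
each $r$ separately. Degrees, numbers of polynomials and coefficients of linear
combinations never depend on $r$. Note that any choice among finitely many
possibilities may be taken to be independent of $r$.

On a space $V^k$, let $\PP_d$ be the group of polynomials of degree at most $d$;
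thus $\PP_0=\{0\}$. Let $\LL_d$ be the subgroup of those members of $\PP_d$ that
are functions of finitely many members of $\PP_{d-1}$. Both groups are preserved
by all linear substitutions of the variables, including setting a variable to
zero. By Theorem \ref{TZ}(i), $\PP_d/\LL_d$ is a vector space over $\FF_p$.

We call $g$ {\it regular} if $g=0$ or $g\notin\LL_{\deg g}$. So a regular member
of $\LL_d$ has degree less than $d$. A function is {\it structured} if it is a
finite linear combination of functions $e(g)$. By Fourier expansion on a finite
group, any fixed function of finitely many members of $\PP_d$ is such a
combination with all $g\in\PP_d$.

\begin{lemm}\label{basic}
(i) If $g\in\PP_d$ and $\EE\,e(g)\neq0$, then $g\in\LL_d$.\\
(ii) Every structured function is a linear combination of functions $e(g)$ with
$g$ regular. Its mean is the coefficient of $e(0)$.\\
(iii) Let $d\geq2$ and let $P\in\PP_d$ be a polynomial on $V$. If
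$P(x+y)-P(x)-P(y)$ belongs to $\LL_d$, then so does $P$.
\end{lemm}
\begin{IEEEproof}
Part (i) follows from Theorem \ref{TZ}(iii). If $g\in\LL_d$, then $e(g)$ is a
combination of functions $e(g')$ with $g'\in\PP_{d-1}$. Induction on $d$ and (i)
give (ii).

For (iii) put $g=P(x+y)-P(x)-P(y)$. Since $\EE|e(g)|^2=1$, the expansion just
mentioned gives $g'\in\PP_{d-1}$ with $\EE\,e(g-g')\neq0$. Apply (\ref{CS}) with
$F=e(P(x+y)-g')$, $H_1=V\times0$ and $H_2=\cdots=H_d=0\times V$. Take
$b_1=e(-P(y))$, $b_2=e(-P(x))$ and $b_i=1$ for $i>2$. The right hand side is
$\|e(P)\|_{U^d}^{2^d}$, which is therefore positive. Now use Theorem
\ref{TZ}(iii).
\end{IEEEproof}

\subsection{Planes on which polynomials take few values}

We regard $T$ as a monoid under coordinatewise multiplication. A {\it monomial}
is a map $m(\lambda)=\lambda_1^{k_1}\cdots\lambda_t^{k_t}$ from $T$ to $\FF_q$,
where $0\leq k_i\leq q-1$ and $0^0=1$. An element $\nu\in T$ acts on functions on
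$T$ and on functions on $V\times V^t$ by
$$([\nu]\phi)(\lambda)=\phi(\nu\lambda),\qquad([\nu]g)(x,u)=g(x,\nu u).$$
Let $z_i\in T$ have a zero in position $i$ and ones elsewhere. For the constant
monomial put $E_1=[0]$. For $m\neq1$ let $I=\{i:k_i>0\}$ and
$N=\{\nu\in(\FF_q^*)^t:m(\nu)=1\}$, and put
$$E_m=[0]+\frac1{|N|}\sum_{\nu\in N}[\nu]\prod_{i\in I}(1-[z_i])
\prod_{i\notin I}[z_i].$$
As $p$ does not divide $|N|$, division by $|N|$ in an abelian group of
$p$--power exponent is multiplication by an integer.

\begin{lemm}\label{idem}
(i) Let $\phi$ map $T$ to an abelian group of $p$--power exponent. Then
$E_m\phi$ is a function of $m(\lambda)$. If $\phi$ is a function of
$m(\lambda)$, then $E_m\phi=\phi$.\\
(ii) If an element $\sigma$ of a module over the monoid ring $\FF_p[T]$ satisfies
$E_m\sigma=0$ for all $m\neq1$, then $\sigma=0$.
\end{lemm}
\begin{IEEEproof}
(i) The case $m=1$ is clear. For $m\neq1$, the function $E_m\phi-\phi(0)$ depends
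only on the coordinates in $I$, vanishes if one of them is zero, and is invariant
under $N$. So it is a function of $m(\lambda)$. If $\phi$ is a function of
$m(\lambda)$, it is fixed by $[\nu]$ for $\nu\in N$ and by $[z_i]$ for
$i\notin I$. For $i\in I$, the function $[z_i]\phi$ is the constant $\phi(0)$.
Hence $E_m\phi=\phi(0)+(\phi-\phi(0))$.

(ii) The monomials are multiplicative, and they form a basis of the functions
$T\to\FF_q$. They therefore define a ring isomorphism from $\FF_q[T]$ onto a
product of $q^t$ copies of $\FF_q$. Applying (i) to $\phi=m$ and to $\phi=1$, we
see that $E_m$ has coordinate $1$ in the copies indexed by $m$ and by $1$. So the
$E_m$ with $m\neq1$ generate the unit ideal. The claim follows on extending
scalars to $\FF_q$.
\end{IEEEproof}

Apply Lemma \ref{idem}(i) to $\phi(\lambda)=g(x,\lambda u)$, where $g$ is a
polynomial on $V\times V^t$. It shows that $E_m^2g=E_mg$ and that
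$(E_mg)(x,0)=g(x,0)$.

\begin{lemm}\label{weights}
Let $\Pi$ be a finite set of polynomials on $V$. There is a set $\U\subset V^t$
of positive density, and for each monomial $m$ there is a finite set $R_m\ni0$ of
regular polynomials on $V\times V^t$, with the following properties.\\
(a) Every $g\in R_m$ satisfies $E_mg=0$ and $g(0,u)=g(x,0)=0$ for all $x,u$.\\
(b) The function $w_m=\sum_{g\in R_m}e(g)$ is real and nonnegative on
$V\times\U$.\\
(c) If $u\in\U$ and $w_m(x,u)\neq0$, then $P(x+\lambda\cdot u)$ is a function of
$m(\lambda)$ for every $P\in\Pi$.
\end{lemm}
\begin{IEEEproof}
Let $D\geq1$ bound the degrees in $\Pi$, and put $(Zg)(x,u)=g(0,u)$. The operator
$Z$ is idempotent and commutes with all $[\nu]$. Call a group of polynomials
{\it invariant} if $Z$ and all $[\nu]$ map it into itself. By Theorem
\ref{TZ}(i), finitely many polynomials generate a finite invariant group.

We first construct a finite invariant group $G\subset\PP_D$ that contains
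$P(x+u_1+\cdots+u_t)$ for all $P\in\Pi$ and has the following property.

(P) For every $d\geq1$, each member of $G\cap\LL_d$ is a function of the members
of $G\cap\PP_{d-1}$.

Start with the invariant group generated by the required polynomials, and treat
$d=D,\ldots,2$ in turn. For each current member of $G\cap\LL_d$, adjoin finitely
many members of $\PP_{d-1}$ that determine it, and pass to the invariant group
generated. This step and all later ones add only a subgroup of $\PP_{d-1}$. Every
final member of $G\cap\LL_d$ is thus the sum of one that has been treated and a
member of $G\cap\PP_{d-1}$. Since $\LL_1=\{0\}$, property (P) holds.

Let $\U$ be the set of $u$ at which all members of $ZG$ vanish, and put
$J_m=(1-Z)(1-E_m)G$. The members of $J_m$ satisfy the identities in (a). We
consider two cases together: either $J=ZG$ and $(x,u)$ is arbitrary, or $J=J_m$
and $u\in\U$.

{\it Claim}: If all of $J\cap\PP_{d-1}$ vanishes at $(x,u)$, then so does every
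$g\in J\cap\LL_d$.

In the first case $h(0,u)=0=h(0,0)$ for all $h\in G\cap\PP_{d-1}$. By (P) we get
$g(x,u)=g(0,u)=g(0,0)=0$. In the second case let $h\in G\cap\PP_{d-1}$ and
$\lambda\in T$. The polynomial $(1-E_m)[\lambda]h$ is the sum of a member of $ZG$
and a member of $J_m\cap\PP_{d-1}$, so it vanishes at $(x,u)$. By Lemma
\ref{idem}(i), $h(x,\lambda u)$ is a function of $m(\lambda)$. By (P) the same is
true of $g(x,\lambda u)$. Hence $g(x,u)=(E_mg)(x,u)=0$, and the claim is proved.

Choose a set $C_d\ni0$ of coset representatives for $J\cap\LL_d$ in
$J\cap\PP_d$. Suppose that $J\cap\PP_{d-1}$ vanishes at $(x,u)$. By the claim,
$g\mapsto e(g(x,u))$ is a character of the quotient group. Its average over $C_d$
is $1$ if $J\cap\PP_d$ vanishes at $(x,u)$, and $0$ otherwise. Put
$R=C_1+\cdots+C_D$. The sums are distinct, and a sum whose last nonzero term is
in $C_d$ lies in $\PP_d\setminus\LL_d$. So all members of $R$ are regular.
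Multiplying the averages over $d$ we obtain
\begin{equation}\label{ind}
\frac1{|R|}\sum_{g\in R}e(g(x,u))=
\begin{cases}1&\text{if $J$ vanishes at $(x,u)$,}\\0&\text{otherwise.}\end{cases}
\end{equation}
Indeed, if $J$ does not vanish there, the factor belonging to the least $d$ for
which $J\cap\PP_d$ does not vanish is zero.

For $J=ZG$, (\ref{ind}) and Lemma \ref{basic}(i) show that $\U$ has density
$1/|R|$. For $J=J_m$ we put $R_m=R$, and (\ref{ind}) gives (b). Finally, let
$u\in\U$ and $w_m(x,u)\neq0$. Then all of $J_m$ vanishes at $(x,u)$. As in the
proof of the claim, $h(x,\lambda u)$ is a function of $m(\lambda)$ for every
$h\in G$. This gives (c).
\end{IEEEproof}

For $g\in R_m$, a regular polynomial $P$ on $V$ and $\lambda\in T$, we write
\begin{equation}\label{tilde}
\tilde g(x,u)=g(x,u)+P(x+\lambda\cdot u)-P(\lambda\cdot u).
\end{equation}
By (a) we have $\tilde g(0,u)=0$ and $\tilde g(x,0)=P(x)$. The next lemma says
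that under the weight $w_m$ each point of the plane looks uniform to every
structured function, whether or not that function is related to $\Pi$.

\begin{lemm}\label{marg}
For every structured function $F$ on $V$, every $m$ and every $\lambda\in T$
$$\EE_u\bigl|\EE_x\,w_m(x,u)F(x+\lambda\cdot u)-\EE F\bigr|^2=0.$$
\end{lemm}
\begin{IEEEproof}
By Lemma \ref{basic}(ii) it suffices to show that $\EE_u|\EE_xe(\tilde g)|^2=0$
whenever $g$ and $P$ in (\ref{tilde}) are not both zero. Suppose otherwise, and
let $d=\max\{\deg g,\deg P\}$. By Lemma \ref{basic}(i),
$\tilde g(x,u)-\tilde g(y,u)$ belongs to $\LL_d$. Setting $y=0$ gives
$\tilde g\in\LL_d$, and then setting $u=0$ gives $P\in\LL_d$. As $P$ is regular,
$\deg P<d$. Now (\ref{tilde}) gives $g\in\LL_d$, so $\deg g<d$ as well. This
contradicts the definition of $d$.
\end{IEEEproof}

\subsection{The structured case}

For a monomial $m$ and a set $\U'\subset\U$ of positive density, define
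\begin{multline}\label{Lam}
\Lambda(F)=\EE_{u\in\U',\,x\in V}\;w_m(x,u)\,(1-\re\psi_u(x))\\
\times\prod_{\lambda\in T}F(x+\lambda\cdot u).
\end{multline}

\begin{lemm}\label{key}
Let $X\subset V$ have density $\alpha\leq1/q-\varepsilon/2$. Suppose that $1_X$
is a linear combination of the functions $e(P)$, $P\in\Pi$, where $\Pi\ni0$ is a
finite set of regular polynomials. Take $\U$ and $w_m$ from Lemma \ref{weights}.
Then $m$ and $\U'$ can be chosen so that
$$\Lambda(1-1_X)\geq\varepsilon/p^2.$$
\end{lemm}
\begin{IEEEproof}
Call $u$ {\it special} if $\psi_u$ is a constant multiple of $e(P)$ for some
$P\in\Pi$.

{\it Case 1}: The special $u\in\U$ have positive density. Then $\psi_u$ is one
and the same structured function $\psi$ on a set $\U'\subset\U$ of positive
density. Take $m=1$. By (c), the product in (\ref{Lam}) may be replaced by
$1-1_X(x)$. Lemma \ref{marg} gives
$$\Lambda(1-1_X)=\EE\,(1-\re\psi)(1-1_X).$$
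We have $\psi\neq1$ on a set of density $1-1/p\geq1/q$, and there
$1-\re\psi\geq8/p^2$. So the right hand side is at least $4\varepsilon/p^2$.

{\it Case 2}: The special $u\in\U$ have density zero. Let $\delta>0$; it will be
chosen below. Call $u$ {\it good for $m$} if
$$|\EE_x\,e(\tilde g(x,u))\overline{\psi_u(x)}|\leq\delta$$
for all $g\in R_m$, $P\in\Pi$ and $\lambda\in T$. We claim that for some $m\neq1$
the $u\in\U$ that are good for $m$ have positive density.

Suppose not. Then we can fix $g_m\in R_m$, $P_m\in\Pi$ and $\lambda^{(m)}\in T$
for each $m\neq1$, together with a set $\U''$ of nonspecial $u$ of positive
density, such that the polynomials $\tilde g_m$ given by (\ref{tilde}) satisfy
\begin{equation}\label{corr}
|\EE_x\,e(\tilde g_m(x,u))\overline{\psi_u(x)}|>\delta
\quad(u\in\U'',\ m\neq1).
\end{equation}
Let $d$ be the largest degree of the $g_m$ and the $P_m$. If $d\leq1$, then $g_m$
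is additive, so $g_m=0$ by (a). Also $e(P_m)$ is a character. By orthogonality of
characters, (\ref{corr}) then makes every $u\in\U''$ special. Hence $d\geq2$.

For $m,n\neq1$, possibly equal, consider the polynomial
\begin{multline*}
\Phi=\tilde g_m(x+h,u)-\tilde g_m(x,u)\\
-\tilde g_n(y+h,u)+\tilde g_n(y,u).
\end{multline*}
For fixed $u$ let $a_m(\xi)$ be the Fourier coefficients of
$e(\tilde g_m(\cdot,u))$. Then
$$\EE_{x,y,h}\,e(\Phi)=\sum_\xi|a_m(\xi)|^2|a_n(\xi)|^2.$$
This is nonnegative for every $u$, and by (\ref{corr}) it exceeds $\delta^4$ on
$\U''$. So $\EE\,e(\Phi)>0$, and $\Phi\in\LL_d$ by Lemma \ref{basic}(i).

Take first $n=m$, $y=0$ and $u=0$. We find that $P_m(x+h)-P_m(x)-P_m(h)$ belongs
to $\LL_d$. By Lemma \ref{basic}(iii) and regularity, $\deg P_m<d$ for every
$m\neq1$. Next take $x=y=0$. We find that $\tilde g_m-\tilde g_n\in\LL_d$, and
hence that $g_m-g_n\in\LL_d$. So all the $g_m$ have the same image $\sigma$ in
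the $\FF_p[T]$--module $\PP_d/\LL_d$. By (a), $E_m\sigma=0$ for every $m\neq1$.
Lemma \ref{idem}(ii) gives $\sigma=0$, and so $\deg g_m<d$ for every $m\neq1$.
This contradicts the definition of $d$ and proves the claim.

Fix such an $m$, and let $\U'$ be the set of $u\in\U$ that are good for it. Write
$\EE'$ for the average over $u\in\U'$ and $x\in V$, and put
$\omega=w_m(1-\re\psi_u)\geq0$. Expand $w_m$ and $1_X$. Lemma \ref{marg}
evaluates the terms without $\psi_u$, and goodness bounds the others. For all
$\lambda$ we get
$$\EE'\omega\geq1-K\delta,\qquad
\EE'\omega\,1_X(x+\lambda\cdot u)\leq\alpha+K\delta.$$
Here $K$ depends only on $\max_m|R_m|$ and on the coefficients of $1_X$, and not
on $\delta$.

Where $\omega\neq0$, property (c) shows that $1_X(x+\lambda\cdot u)$ depends only
on $m(\lambda)$. Choose one $\lambda$ for each of the at most $q$ values of $m$.
The union bound over these gives
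$$\Lambda(1-1_X)\geq1-q\alpha-(q+1)K\delta.$$
Since $1-q\alpha\geq\varepsilon$, the choice $\delta=\varepsilon/(2(q+1)K)$
completes the proof.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{span}}

A finite set $\B$ of polynomials partitions $V$ into cells according to their
values. Let $f_\B$ be equal to the relative density of $B$ on each cell of
positive density, and to zero on the other cells. This function is structured,
and it is the orthogonal projection of $1_B$ onto the functions of $\B$. Put
$$\eta=\frac{\varepsilon}{p^2}\Bigl(\frac\varepsilon2\Bigr)^{q^t},\qquad
\tau=\frac{\eta}{4q^t}.$$
Choose $\B$ so that $\EE f_\B^2$ is within $\tau^2$ of its supremum over all
finite sets of polynomials, of all degrees. Write $f=f_\B$. For every finite
$\B'\supset\B$ we then have $\EE(f_{\B'}-f)^2\leq\tau^2$.

The set $X=\{f<\varepsilon/2\}$ has a structured indicator. Its density is at
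most $1/q-\varepsilon/2$, because $\EE f\geq1-1/q+\varepsilon$. By Lemmas
\ref{basic}(ii) and \ref{key} we can fix $m$ and $\U'$ with
$\Lambda(1-1_X)\geq\varepsilon/p^2$. Hence $\Lambda(f)\geq\eta$.

Let $f'=f_{\B'}$ with $\B'\supset\B$. Replace the factors in (\ref{Lam}) one at a
time, and apply (b) and Lemma \ref{marg} to the structured function $|f'-f|$. We
get $|\Lambda(f')-\Lambda(f)|\leq2q^t\,\EE|f'-f|\leq\eta/2$. Thus
\begin{equation}\label{low}
\Lambda(f')\geq\eta/2\quad\text{for every finite }\B'\supset\B.
\end{equation}

Let $D\geq1$ bound the degrees in $R_m$, and put $k=D+q^t$. We show next that
\begin{equation}\label{vN}
|\Lambda(1_B)-\Lambda(f')|\leq K'\,\|1_B-f'\|_{U^k},
\end{equation}
where $K'$ does not depend on $\B'$. Replace the factors one at a time again, and
expand $w_m$ and $\re\psi_u$. For fixed $u$, every term of
$w_m(1-\re\psi_u)$ is a constant times $e(g)$, where $g$ is a polynomial in $x$
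of degree at most $D$. Such a factor does not affect the $U^{D+1}$ norm in $x$.
So the left hand side of (\ref{vN}) is at most a constant times a sum of $q^t$
expressions
$$Y=\EE_{u\in V^t}\Bigl\|\prod_\lambda F_\lambda(\,\cdot+\lambda\cdot u)
\Bigr\|_{U^{D+1}}.$$
Here $|F_\lambda|\leq1$, and $F_{\lambda^*}=1_B-f'$ for some $\lambda^*$. Write
$\Delta=\Delta_{h_1}\cdots\Delta_{h_{D+1}}$. H\"older's inequality gives
$$Y^{2^{D+1}}\leq\EE_{h_1,\ldots,h_{D+1}}\,\EE_{x,u}
\prod_\lambda(\Delta F_\lambda)(x+\lambda\cdot u).$$
For each $\lambda\neq\lambda^*$ choose $c_0,\ldots,c_t\in\FF_q$ with
$c_0+\sum c_i\lambda_i=0$ and $c_0+\sum c_i\lambda^*_i=1$. Adding
$(c_0v,\ldots,c_tv)$ to $(x,u)$, where $v\in V$, fixes $x+\lambda\cdot u$ and
moves $x+\lambda^*\cdot u$ by $v$. We apply (\ref{CS}) to these $q^t-1$ subgroups
of $V\times V^t$, and then H\"older's inequality once more:
$$Y^{2^{D+1}}\leq\EE_{h_1,\ldots,h_{D+1}}\|\Delta F_{\lambda^*}\|_{U^{q^t-1}}
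\leq\|F_{\lambda^*}\|_{U^k}^{2^{D+1}}.$$
This proves (\ref{vN}).

Finally, start with $\B'=\B$. As long as $\|1_B-f'\|_{U^k}>\eta/(4K')$, Theorem
\ref{TZ}(ii) supplies a polynomial whose addition to $\B'$ increases $\EE f'^2$
by at least a fixed $c^2>0$. So after finitely many steps the norm is at most
$\eta/(4K')$. By (\ref{low}) and (\ref{vN}) we then have
$\Lambda(1_B)\geq\eta/4$. But the dependent tuples $u$ have density zero, so
(\ref{zero}) gives $\Lambda(1_B)=0$. This contradiction proves Theorem
\ref{span}.\hfill$\blacksquare$

\section{Lower bounds for $F_q(r,s)$}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
Fix $t\geq1$, and let $\A$ be a generic $(r,r-t)$--set. By Proposition
\ref{char}, every family of parallel $t$--planes in $V\setminus\hat\A$ lies in a
hyperplane. By Theorem \ref{span}, $\hat\A$ has density at least $1/q-o(1)$.
Since $|\hat\A|\leq1+(q-1)|\A|$, we obtain
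\begin{equation}\label{lower}
F_q(r,r-t)\geq(1-o(1))\frac{q^{r-1}}{q-1}.
\end{equation}
For $t\geq2$ Theorem \ref{quadric} gives the matching upper bound.
\end{IEEEproof}

For $t=1$ and $q>10$, a third moment estimate improves (\ref{lower}).

\begin{IEEEproof}[Proof of (\ref{eqtwo})]
Let $\A$ be a generic $(r,r-1)$--set whose cone has density $\alpha$. In view of
(\ref{lower}) it suffices to show that $q\alpha\geq2-10/q-o(1)$.

Fix $\delta>0$. Call a coset of a subspace $L$ {\it uniform} if all nontrivial
Fourier coefficients of $1_{\hat\A}$ on it have modulus at most $\delta$. As in
Green's regularity lemma \cite{Gr}, there is an $\FF_q$--subspace $L$, of
codimension bounded in terms of $q$ and $\delta$, all but a fraction $\delta$ of
whose cosets are uniform. Indeed, if a given $L$ fails, pick an offending
character on each nonuniform coset. Each is trivial on an $\FF_q$--hyperplane of
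$L$. Passing to the intersection of these hyperplanes increases the mean square
of the densities on the cosets by at least $\delta^3$.

Let $C$ be a uniform coset, and let $\mu/q$ be the density of $\hat\A$ in $C$.
Choose $x\in C$ and $u\in L$ at random, and let $N$ be the number of
$\lambda\in\FF_q$ with $x+\lambda u\in\hat\A$. Any two of the points
$x+\lambda u$ are independent and uniform in $C$. By Fourier expansion and
Parseval's identity, any three of them lie in $\hat\A$ with probability at most
$(\mu/q)^3+\delta$. Hence
\begin{gather*}
\EE N=\mu,\qquad\EE N(N-1)=\mu^2(1-1/q),\\
\EE N(N-1)(N-2)\leq\mu^3+q^3\delta.
\end{gather*}
The polynomial $(1-N)(4-N)^2$ equals
$$16-16N+6N(N-1)-N(N-1)(N-2).$$
It is $16$ at $N=0$ and nonpositive for $N\geq1$. Therefore
$$16\Pr(N=0)\geq(2-\mu)\bigl((2-\mu)^2+4\bigr)-\frac{6\mu^2}q-q^3\delta.$$
For $\mu\leq2$ it follows that
$$16\Pr(N=0)\geq4(2-\mu)-24/q-q^3\delta,$$
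and for $\mu>2$ this is trivial. Averaging over all cosets of $L$, so that $x$ is
now uniform in $V$, we get
$$16\Pr(N=0)\geq4(2-q\alpha)-24/q-(q^3+8)\delta.$$
On the other hand, for every $u\neq0$ Proposition \ref{char} confines the points
$x$ with $N=0$ to a hyperplane. So $\Pr(N=0)\leq1/q+1/|L|$. Letting $r\to\infty$
and then $\delta\to0$ gives the assertion.
\end{IEEEproof}

Two questions are left open.

{\it Problem 1}: By Theorem \ref{one}, for fixed $q$ and large $r$ the ratio
$F_q(r,r-1)/q^{r-2}$ lies between $2-10/q-o(1)$ and $\log q+4$. Is it bounded
independently of $q$ and $r$?

{\it Problem 2}: How fast may $t$ grow with $r$ while (\ref{eqmain}) remains
true?

\end{document}
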